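# Cube-Root Approximate Regret for Online Optimization with Long-Term Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a decision maker who collects rewards over $T$ rounds under $m$ long-term constraints. When an adversary picks rewards and constraints, Castiglioni, Celli, Marchesi, Romano and Gatti showed how to earn a $\rho/(1+\rho)$ fraction of the reward of the best fixed feasible strategy mixture, where $\rho$ is the feasibility margin. Their guarantee, like those that followed, loses an additive $\tilde O(\sqrt T)$ in reward and violates the constraints by $\tilde O(\sqrt T)$. We prove that the optimal additive loss is of order $T^{1/3}$, up to logarithmic factors. Our algorithm attains this rate with the same fraction and the same baseline, ends with zero violation, and needs no information about $\rho$. On stochastic inputs its regret is $\tilde O(\sqrt T/\rho)$. With $K$ strategies, bandit feedback and a long enough horizon, the additive loss is $\tilde O((\rho mK^2T)^{1/3})$, and we give a lower bound that matches it in all four parameters. We also determine the optimal trade-off between this loss and the regret under adversarial rewards and stochastic constraints.

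## 1 Introduction

In online optimization with long-term constraints, a decision maker picks a strategy $x_t$ at each round $t$, and then receives a reward $f_t(x_t)$ and a vector of $m$ costs $g_t(x_t)$. Single rounds may be infeasible, as long as $\sum_t g_t(x_t)\le \mathbf 0$ holds at the end. The natural baseline is the best fixed strategy mixture that meets the same requirement. Mannor et al. [14] proved that, against an adversary, sublinear regret and sublinear violation are incompatible for this baseline.

Castiglioni et al. [5] showed that a fraction $\alpha=\rho/(1+\rho)$ of the baseline is attainable if some mixture satisfies all the constraints by a margin $\rho$ at every round. Given a lower bound $\hat\rho\ge 2T^{-1/4}$ on $\rho$, their algorithm falls short of this fraction by $\tilde O(\sqrt T/\hat\rho)$ and has violation of the same order. The shortfall is called the *$\alpha$-regret*. Later work removed the need for $\hat\rho$ and the factor $1/\hat\rho$, and established that the fraction is tight [2, 3]. To our knowledge, every known bound on the $\alpha$-regret is of order at least $\sqrt T$. This is also the price of learning without constraints, so the rate may look final. We show that it is not.

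| Algorithm | Needs $\hat\rho$ | Adversarial $\alpha$-regret | Stochastic regret | Mixed regret | Violation |
|---|---|---|---|---|---|
| Castiglioni et al. [5] | if adversarial | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ |
| Bernasconi et al. [2, 3] | no | $T^{1/2}$ | $T^{1/2}$ | $T^{1/2}$ [3] | $T^{1/2}$ |
| **Ours**, default tuning | no | $\mathbf{T^{1/3}}$ | $T^{1/2}$ | $T^{2/3}$ | **0** |
| **Ours**, any $a\in[\frac13,\frac12]$ | no | $T^{a}$ | $T^{1/2}$ | $T^{1-a}$ | **0** |

*Table 1: Dependence on $T$ for constant $\rho$, up to logarithms. "Mixed" means adversarial rewards with stochastic constraints. The adversarial bounds of [2, 3] also hold against the unconstrained optimum. By Theorem 3, neither the exponent $1/3$ nor the pair $(a,1-a)$ can be improved.*

### 1.1 Original contributions

Our main result (Theorem 2) is a meta-algorithm that, with high probability against an adaptive adversary, has no final violation and has $\alpha$-regret
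$$\tilde O\big((\rho\, m\, C^2\, T)^{1/3}+mC/\rho\big).$$
Here $C$ is the complexity of a black-box regret minimizer with a second-order guarantee. It is logarithmic for $K$ strategies with full feedback, $\tilde O(K)$ with bandit feedback, and $\tilde O(d)$ for non-convex Lipschitz problems in dimension $d$ with full feedback. The algorithm is not told $\rho$, and the result holds for $\rho\ge\tilde\Omega((m^2C/T)^{1/3})$. The same algorithm has regret $\tilde O(\sqrt{CT}/\rho)$ on stochastic inputs (Theorem 1).

The idea is easiest to see for constant $\rho$. Overspending by $\epsilon$ per round raises the attainable fraction by $\Omega(\epsilon)$. This absorbs the learning error up to an additive $C/\epsilon$, but it leaves a debt of $\epsilon T$. To settle the debt, we add a *reserve price* of order $\epsilon$ to each dual variable until that constraint has saved about $\epsilon T$. The reserve prices cost about $m\epsilon^2T$ in total.

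If every constraint saves enough, the debt is gone. Otherwise, some reserve price stays active for most of the horizon. The usual analysis charges the baseline the maximum cost at every round, and a baseline that is feasible on average cannot have that cost for so long. This yields a surplus reward of order $\epsilon T$, which pays for a recovery phase. Balancing $C/\epsilon$ with $m\epsilon^2T$ gives the cube root.

Our lower bounds (Theorem 3) show that the leading term is optimal under bandit feedback in $T$, $m$, $K$ and $\rho$, even for algorithms that know $\rho$ and may violate the constraints by $o(T^{2/3})$. They also show that any improvement on $\sqrt T$ must be paid for in the mixed setting, at the rate our algorithm pays. Finally, $\sqrt T$ is unavoidable against the unconstrained optimum, so the improvement has to use the feasibility of the baseline.

We give no guarantee for margins below the threshold above, and we have not optimized our constants, which are large.

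## 2 Related works

**Stochastic constraints.** Yu et al. [18] obtain $O(\sqrt T)$ regret and violation for convex problems under Slater's condition. This condition is removed in [3] for bandits and in [19] for convex problems. Those two results cover $\rho=0$, which we do not, and they allow violation $\tilde O(\sqrt T)$.

**Adversarial constraints.** Competitive ratios for knapsack constraints are studied in [11, 4, 8]. For general constraints, the closest works are [5], whose model and baseline we adopt, and [2, 3]. In particular, [3] gives $\alpha$-regret and violation $\tilde O(\sqrt{KT})$, with the margin defined through a pure strategy. Extensions to constrained MDPs [16] and to resource allocation [7] also have $\alpha$-regret $\tilde O(\sqrt T)$. The bounds of [17] depend instead on how much the constraints are corrupted.

**Techniques we build on.** The Lagrangian game comes from [11]. The recovery phase, and the comparison with a mixture of the optimal and the safest strategy, come from [5]. Our dual update is a variant of the exponential potential of Sinha and Vaze [15] with the adaptive regularizer of Yu, Lee and Lee [19]. Tightening constraints to get zero violation goes back at least to [13]. Exchanging a factor $1-\epsilon$ for an additive $1/\epsilon$ is the low approximate regret property of [10]. Our bandit regret minimizer adapts that of Lee et al. [12], with a bonus as in [9] in place of increasing learning rates. The lower bounds combine two-stage instances in the style of [14] with the hidden-arm argument of [1]. The new elements are the reserve prices, the accounting of debt against surplus, and the instances showing that this accounting is tight.

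## 3 Preliminaries

At each round $t\in[T]$, where $T\ge2$, the decision maker picks $x_t\in\mathcal X$. Without seeing $x_t$, the environment picks $f_t:\mathcal X\to[0,1]$ from a class $\mathcal F$ and $g_t:\mathcal X\to[-1,1]^m$ from a class $\mathcal G$. The decision maker then observes both functions (*full feedback*) or only their values at $x_t$ (*bandit feedback*).

All functions are measurable, and no convexity is assumed. A *strategy mixture* $\xi$ is a distribution on $\mathcal X$, and $f(\xi)$, $g(\xi)$ denote expectations. The cumulative reward and violation are
$$W^t=\sum_{s\le t}f_s(x_s),\qquad V^t=\max_{i\in[m]}\sum_{s\le t}g_{s,i}(x_s).$$
We fix a failure probability $\delta\in(0,1)$. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters and in $1/\delta$.

### 3.1 Settings, baseline and feasibility

We consider three settings.

- **Adversarial.** The functions may depend on the past. We let $\bar f,\bar g$ be their averages over the $T$ rounds, and $\rho=\max_\xi\min_{t,i}-g_{t,i}(\xi)$.
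- **Stochastic.** The pairs $(f_t,g_t)$ are i.i.d. with means $\bar f,\bar g$, and $\rho=\max_\xi\min_i-\bar g_i(\xi)$.
- **Mixed.** The $g_t$ are i.i.d., with $\bar g$ and $\rho$ as in the stochastic setting. The $f_t$ are arbitrary but fixed in advance, with average $\bar f$.

The baseline is $\mathrm{OPT}=\max\{\bar f(\xi):\bar g(\xi)\le\mathbf 0\}$. As in [5], we take the maxima to be attained: by $\xi^*$ for $\mathrm{OPT}$ and by $\xi^\circ$ for $\rho$. With $G=T\cdot\mathrm{OPT}$ and $\alpha=\rho/(1+\rho)$, the regret and the $\alpha$-regret are
$$R^T=G-W^T,\qquad R^T_\alpha=\alpha G-W^T.$$

### 3.2 Regret minimizers

Let $\mathcal U$ be the set of functions $af-\langle\lambda,g\rangle$ with $f\in\mathcal F$, $g\in\mathcal G$, $a\ge0$, $\lambda\ge\mathbf 0$ and $a+\|\lambda\|_1\le1$.

**Definition 1.** A regret minimizer (RM) for $\mathcal X$ has *complexity* $C\ge1$ if the following holds for all adaptively chosen utilities $v_1,\dots,v_T\in\mathcal U$. With probability at least $1-\delta/(2T)$, for all $\tau\le T$ and $x\in\mathcal X$,
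$$\sum_{t\le\tau}\big(v_t(x)-v_t(x_t)\big)\le\sum_{t\le\tau}\big(v_t(x)^2+v_t(x_t)^2\big)+C. \tag{1}$$

Rescaling the utilities by $\sqrt{C/T}$ turns (1) into the familiar regret bound $3\sqrt{CT}$. Standard methods satisfy the definition. All proofs are in Appendix A.

**Proposition 1.** *There are RMs with the following complexities:*

1. *$O(\log(KT/\delta))$ for $|\mathcal X|=K$ and full feedback;*
2. *$O(d\log(1+LT)+\log(T/\delta))$ for $\mathcal X\subseteq[0,1]^d$, rewards and costs that are $L$-Lipschitz in the sup norm, and full feedback;*
3. *$O(K\log T\log(KT/\delta))$ for $|\mathcal X|=K$ and bandit feedback.*

**Remark 1.** Some requirement beyond $O(\sqrt T)$ regret is necessary. Let $\mathcal X$ be the nonnegative part of the Euclidean unit ball in dimension $T^2$. Let $g_t\equiv-1$, and let $f_t(x)$ be a uniformly random coordinate of $x$. Gradient ascent has regret $O(\sqrt T)$. However, $G\ge\sqrt T$ and every algorithm has $\mathbb E[W^T]\le1$, so $\mathbb E[R^T_\alpha]\ge\sqrt T/2-1$.

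## 4 A meta-algorithm with reserve prices

**Parameters.** Given an RM of complexity $C$, let
$$H=2^{10}\Big(C+\ln\frac{2mT}\delta\Big),\quad \ell=\lceil\log_2(mT)\rceil,\quad Q=5\ell^2\sqrt{HT},\quad \eta=\frac1{\sqrt{HT}},\quad \nu=\frac1{mT^2},\quad c=2^{12}.$$
The algorithm takes a borrowing rate $\zeta\in(0,\zeta^\star]$, whose default value is $\zeta^\star=(H/(mT))^{1/3}$. For $r>0$, define
$$D(r)=Q+\zeta Tr^{2/3},\qquad \theta(r)=\frac{cD(r)}{rT},\qquad E(r)=3H+12m\,\theta(r)D(r).$$
When $r$ is the current guess for $\rho$, these are the credit line, the reserve price, and a bound on the reward lost by saving. Finally, let $\rho_0=2cmD(1)/T$.

**Condition 1.** The feasibility margin satisfies $\rho\ge\rho_0$.

For every $\zeta\le\zeta^\star$, this holds once $T\ge\tilde\Omega(m^2C/\rho^3)$. We assume $\rho_0\le1$ throughout, since otherwise the condition cannot hold.

**Algorithm description.** Time is divided into *sessions*. One session is the recovery phase, and the others are called *runs*. Each session has its own counters, initialized to $w=0$, $P=0$ and $B=H$. Each run also has a fixed guess $r$ and its own vector $\mu$, initialized to $\nu\mathbf 1$. We write
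$$\tilde w=w+\sqrt{Hw},\qquad b_t=\|\lambda_t\|_1 .$$
A global set $I$ holds the constraints whose reserve price is active.

> **Algorithm 1: Meta-Algorithm$(T,\delta,\zeta)$**
>
> 1. Set $r\gets1$, $I\gets[m]$ and $T_1\gets\lceil3T/4\rceil$.
> 2. *Phase I: Saving (rounds $1,\dots,T_1$).* Start a run with guess $r$. After each round, test whether $r\ge2\rho_0$ and $rP>2(\tilde w+E(r))$. If so, end the run, halve $r$, and continue with a new run.
> 3. *Phase II: Recovery.* While $t\le T$ and $V^{t-1}>-(\epsilon_{T_1}T+Q)$: get $\lambda_t$ from Hedge on the simplex $\Delta_m$, call PrimalStep$(\lambda_t,0)$, and feed Hedge the utility $\lambda\mapsto\langle\lambda,g_t(x_t)\rangle$.
> 4. *Phase III: Closing.* Set $I\gets\emptyset$ and play the remaining rounds as one new run with guess $r$.

> **Algorithm 2: Round $t$ of a run with guess $r$**
>
> 1. Set $\lambda_{t,i}\gets\mu_i+\theta(r)\mathbb 1[i\in I]$ for all $i$, and call PrimalStep$(\lambda_t,1)$.
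> 2. Set the allowance $\epsilon_t\gets\min\{D(r)/T,\sqrt{\ell H/W^t}\}$, with $1/0=\infty$.
> 3. For all $i$, set $y_{t,i}\gets g_{t,i}(x_t)-\epsilon_t-2b_t\sqrt{H/B}$ and $\mu_i\gets\max\{\nu,\mu_i(1+\eta y_{t,i})\}$.
> 4. Remove from $I$ every $i$ for which the sum of $y_{s,i}$ over the current run is at most $-11D(r)$. We say that such an $i$ is *released*.

> **Algorithm 3: PrimalStep$(\lambda_t,\phi)$**
>
> 1. Set $k\gets\lfloor\log_4((w+B)/H)\rfloor$ and $\gamma\gets2^{-k-8}$. Start a fresh RM if the session has just begun or $k$ has changed.
> 2. Play the RM's output $x_t$. Feed it the utility $\gamma\big((1+8\gamma)\phi f_t-\langle\lambda_t,g_t\rangle\big)$, or its value at $x_t$ under bandit feedback.
> 3. Update $w\gets w+\phi f_t(x_t)$, $P\gets P+b_t$ and $B\gets B+b_t^2$.

We use Hedge with a decreasing learning rate. For utilities in $[-1,1]$, its regret after any number $s$ of rounds is at most $4\sqrt{s\ln m}$ [6, Theorem 2.3].

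**How the guess replaces knowledge of $\rho$.** Competing with $\xi^\circ$ earns a run about $\rho P$, so the test succeeds only when $r>2\rho$. The guess may stay far above $\rho$. In that case the run has earned about $rP/2$, which is much more than its target, and the excess covers its larger debt.

## 5 Analysis of the runs and of the violation

The results of this section hold in all three settings. In a statement about a prefix of a session, sums range over that prefix, and $w,P,B,\mu$ take their values at its end.

**Definition 2.** Let $\mathcal E$ be the event that the following hold.

- (i) On every prefix of every session and for every $\xi$, the functions $\mathcal L_t=\phi f_t-\langle\lambda_t,g_t\rangle$ satisfy $\sum_t(\mathcal L_t(\xi)-\mathcal L_t(x_t))\le\sqrt{Hw}+\sqrt{HB}$.
- (ii) On every such prefix, $\sum_t\langle\lambda_t,g_t(\xi^\circ)\rangle\le-\rho P+\sqrt{HB}$.
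- (iii) If the constraints are i.i.d., then on every such prefix $\sum_t\langle\lambda_t,g_t(\xi^*)\rangle\le\sqrt{HB}$.
- (iv) In the stochastic setting, $\sum_{t\in J}f_t(\xi^*)\ge|J|\,\mathrm{OPT}-\sqrt{HT}$ for every interval $J\subseteq[T]$.

**Lemma 1.** *The event $\mathcal E$ has probability at least $1-\delta$.*

In Lemmas 2–6 we assume that $\mathcal E$ and Condition 1 hold. The first of these bounds the reward of a run from below.

**Lemma 2.** *On every prefix of a run with guess $r$, and for every $\xi$,*
$$\sum_t\Big(f_t(\xi)+\langle\lambda_t,\epsilon_t\mathbf 1-g_t(\xi)\rangle\Big)+\sqrt{HB}+\frac{\|\mu\|_1}\eta\le\tilde w+E(r). \tag{2}$$
*In Phase III, $E(r)$ can be replaced by $3H$. Moreover, every guess is at least $\rho$.*

Next, a run overspends by little more than its allowance, and a released constraint keeps its savings.

**Lemma 3.** *For every run with guess $r$ and every $i\in[m]$,*
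$$\sum_tg_{t,i}(x_t)\le\sum_t\epsilon_t+\frac Q\ell-11D(r)\,\mathbb 1[i\text{ is released in this run}].$$

Let $X=\max\{0,V^{T_1}+\epsilon_{T_1}T+Q\}$ be the amount that Phase II has to recover. It includes an advance payment for Phase III. Let $n$ be the length of Phase II.

**Lemma 4.** *It holds that $\rho n\le2X+11H/\rho\le19D(1)$, and $V^T\le0$.*

The violation vanishes at round $T$ only. At earlier rounds it may be of order $D(1)$.

## 6 Analysis with stochastic constraints

With i.i.d. constraints, the regret is $O(Q)$ plus the reward missed in Phase II. If the rewards are i.i.d. too, then either they are small, so that little is missed, or $W^t$ grows quickly, so that the allowance shrinks and Phase II is short.

**Theorem 1.** *Suppose that Condition 1 holds. In the stochastic and mixed settings, with probability at least $1-\delta$, Algorithm 1 has $V^T\le0$ and*
$$R^T\le\tilde O\Big(\frac{\sqrt{CT}}\rho\Big)\ \text{ (stochastic)},\qquad R^T\le\tilde O\Big(\frac{\sqrt{CT}+\zeta T}\rho\Big)\ \text{ (mixed)}.$$

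## 7 Analysis with adversarial constraints

Define
$$\epsilon_*=\min\Big\{\frac{D(\rho)}T,\sqrt{\frac{\ell H}{W^T}}\Big\},\qquad \beta=\frac{\rho+\epsilon_*}{1+\rho}.$$
Every allowance is at least $\epsilon_*$, because every guess is at least $\rho$. Condition 1 gives $\epsilon_*\le\rho$, so $\rho/2\le\beta\le\min\{1,2\rho\}$.

Call a run of Phase I *high* if its guess exceeds $16\rho$. Let $\mathcal A$ be the set of rounds in the other runs of Phase I. We write $\tilde w_j$ for the final value of $\tilde w$ in run $j$, and similarly for other quantities. There are two sources of surplus, both nonnegative:
$$Z=\sum_{j\text{ high}}\tilde w_j,\qquad \Pi=\beta\sum_{t\in\mathcal A}\langle\lambda_t,\mathbf 1-g_t(\xi^*)\rangle .$$
We first show that, outside Phase II, the algorithm earns a $\beta$ fraction of the baseline plus the surplus.

**Lemma 5.** *In the adversarial setting,* $\ \beta(G-n)+\Pi+Z/2\le W^T+\sqrt{\ell HW^T}+16\ell E(\rho)$.

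The key step is that the surplus pays for Phase II. This is where we use the long-term feasibility of $\xi^*$.

**Lemma 6.** *In the adversarial setting,* $\ 4X\le\Pi+Z/2$.

The gap between $\beta$ and $\alpha$ then absorbs the term $\sqrt{\ell HW^T}$, which gives our main result.

**Theorem 2.** *In the adversarial setting, the following holds with probability at least $1-\delta$. If Condition 1 is satisfied, then Algorithm 1 has $V^T\le0$ and*
$$R^T_\alpha\le O\Big(\frac{\ell H\rho^{1/3}}\zeta+\frac{\ell^5mH}\rho\Big).$$
*In particular, for $\zeta=\zeta^\star$,*
$$\sum_{t=1}^Tf_t(x_t)\ge\frac\rho{1+\rho}\,T\cdot\mathrm{OPT}-\tilde O\Big((\rho\,m\,C^2\,T)^{1/3}+\frac{mC}\rho\Big).$$

**Remark 2.** The first error term dominates when $T\ge m^2C/\rho^4$. Condition 1 implies $m/\rho\le1/\zeta$, so the error is always $\tilde O(C/\zeta)$, with no dependence on $\rho$. For $\zeta=\zeta^\star$ this is $\tilde O((mC^2T)^{1/3})$. Taking $\zeta$ of order $T^{-a}$ gives the last row of Table 1. For $a=1/2$, it recovers the constant-$\rho$ rates of [5] with zero violation.

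## 8 Lower bounds

Let $\rho\in(0,1]$ and $m(1+\rho)\ge2$. This covers every $m\ge2$, as well as $m=1$ with $\rho=1$. Let $K\ge2m+48$, and let $T$ be even with $\rho T\ge2m^2K$. Set $\chi=K$ under bandit feedback and $\chi=\rho$ under full feedback.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Take any algorithm for $K$ strategies, which may know $\rho$. Suppose that $\mathbb E[R^T_\alpha]\le A$ and $\mathbb E[\max\{V^T,0\}]\le V$ on every fixed input sequence with feasibility margin $\rho$.*

1. *Either $A\ge c_0(\rho m\chi^2T)^{1/3}$ or $V\ge c_0(\rho^2\chi T^2/m)^{1/3}$.*
2. *Suppose also that $\mathbb E[R^T]\le R$ on every such sequence in which $g_t$ does not depend on $t$. If $\chi\le A\le c_0\sqrt{\rho\chi T}$, then $\max\{R,V\}\ge c_0\,\rho\chi T/A$.*
3. *If $A$ also bounds $\mathbb E[\alpha\max_x\sum_tf_t(x)-W^T]$ on all the sequences, then $\max\{A,V\}\ge c_0\sqrt{\rho\chi T}$.*

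In part 1, the threshold for $V$ is at least the threshold for $A$. Combine it with Theorem 2 for $\delta=1/T$. For the parameters above and $T\ge\tilde\Omega(m^2K/\rho^4)$, the best achievable value of $\max\{A,V\}$ under bandit feedback is
$$\tilde\Theta\big((\rho\,m\,K^2\,T)^{1/3}\big).$$
Under full feedback with constant $\rho$, it is $\tilde\Theta((mT)^{1/3})$.

The sequences in part 2 belong to the mixed setting. Hence the trade-off in Table 1 is optimal.

## 9 Application to repeated auctions

In the bidding model of [5], a bidder sees one of $n_v$ valuations and submits one of $n_b$ bids. A strategy maps valuations to bids. Run one bandit RM per valuation, dividing the failure probability by $n_v$. Inequality (1) adds up over these copies, so $C=\tilde O(n_vn_b)$.

Consider a constant number of constraints, such as a budget and a return-on-investment target, scaled to $[-1,1]$ and satisfying Condition 1. Against adversarial competition, the $\alpha$-regret is $\tilde O((n_vn_b)^{2/3}T^{1/3})$, and with high probability all the constraints hold at the end of the campaign. Payments are nonnegative, so the total budget is then never exceeded at any round.

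**Future research directions.** Theorem 3 does not cover a single constraint with a known margin $\rho<1$, where a smaller exponent may be possible. We also do not know whether the term $mC/\rho$ is necessary.

## A Omitted proofs

We use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $a$ with probability at most $1/a$. We also use $e^z\le1+z+z^2$ for $z\le1$.

### A.1 Proof omitted from Section 3

**Proof of Proposition 1.** Let $\delta'=\delta/(2T)$.

*Part 1.* Let $\kappa=1/5$ and draw $x_t$ from $p_t(x)\propto\exp(\kappa\sum_{s<t}v_s(x))$. Define
$$M_t=\frac1K\sum_x\exp\Big(\kappa\sum_{s\le t}\big(v_s(x)-v_s(x_s)-v_s(x_s)^2\big)\Big).$$
The conditional expectation of $M_t/M_{t-1}$ is
$$\mathbb E_{p_t}[e^{\kappa v_t}]\;\mathbb E_{p_t}[e^{-\kappa(v_t+v_t^2)}]\le\exp\big((5\kappa^2-\kappa)\mathbb E_{p_t}[v_t^2]\big)=1.$$
By Ville's inequality, (1) holds with $C=5\ln(K/\delta')$, even without the terms $v_t(x)^2$.

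*Part 2.* Apply part 1 to a $1/(LT)$-net of $\mathcal X$ with at most $(1+LT)^d$ points. Functions in $\mathcal U$ are $L$-Lipschitz, so moving $x$ to the net costs at most $1$ in total.

*Part 3.* Let $\Lambda=\ln(2K^2T/\delta')$ and $\kappa=1/(8\Lambda)$. Let $\Omega$ be the set of distributions with all entries at least $1/(KT)$, and let
$$\mathrm{Br}(p,p')=\sum_x\Big(\frac{p(x)}{p'(x)}-1-\ln\frac{p(x)}{p'(x)}\Big)$$
be the Bregman divergence of the log-barrier. Start from the uniform $p_1$ and set $q_0(x)=K$. At round $t$, draw $x_t\sim p_t$ and let
$$\hat v_t(x)=\frac{v_t(x)\mathbb 1[x=x_t]}{p_t(x)},\qquad q_t(x)=\max_{s\le t}\frac1{p_s(x)},\qquad h_t=\frac{q_t-q_{t-1}}4,\qquad z_t=\kappa\hat v_t+h_t.$$
Then set $p_{t+1}=\arg\max_{p\in\Omega}\{\langle p,z_t\rangle-\mathrm{Br}(p,p_t)\}$.

We have $p_t(x)h_t(x)=\frac14(1-q_{t-1}(x)/q_t(x))$. This is at most $\frac14$ and at most $\frac14\ln(q_t(x)/q_{t-1}(x))$. Hence $|p_t(x)z_t(x)|\le\frac12$ and $\sum_t\langle p_t,h_t\rangle\le\frac K4\ln T$.

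For $u\in\Omega$, the optimality of $p_{t+1}$ gives
$$\langle u-p_t,z_t\rangle\le\mathrm{Br}(u,p_t)-\mathrm{Br}(u,p_{t+1})+\sup_{p>0}\{\langle p-p_t,z_t\rangle-\mathrm{Br}(p,p_t)\}.$$
With $s_x=p_t(x)z_t(x)$, the supremum equals
$$\sum_x\big(-s_x-\ln(1-s_x)\big)\le\sum_xs_x^2\le2\kappa^2v_t(x_t)^2+\tfrac12\langle p_t,h_t\rangle.$$
Also $\mathrm{Br}(u,p_1)\le K\ln T$. Summing and dividing by $\kappa$,
$$\sum_{t\le\tau}\langle u,\hat v_t\rangle+2\Lambda\langle u,q_\tau\rangle\le\sum_{t\le\tau}\big(v_t(x_t)+v_t(x_t)^2\big)+11\Lambda K\ln T+2\Lambda K. \tag{3}$$

Fix $x$ and a power of two $a\in[1,2KT]$. At rounds with $1/p_t(x)\le a$, the conditional expectation of $e^{-\hat v_t(x)/a}$ is at most $\exp((v_t(x)^2-v_t(x))/a)$. By Ville's inequality, the running sum of $v_t(x)-v_t(x)^2-\hat v_t(x)$ over these rounds never exceeds $a\Lambda$, except with probability $e^{-\Lambda}$. Take a union bound over $x$ and $a$, and choose $a\in[q_\tau(x),2q_\tau(x))$. With probability at least $1-\delta'$, for all $x$ and $\tau$,
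$$\sum_{t\le\tau}\big(v_t(x)-v_t(x)^2\big)\le\sum_{t\le\tau}\hat v_t(x)+2\Lambda q_\tau(x).$$
Given a comparator $x$, average these inequalities under $u=(1-1/T)e_x+p_1/T$ and apply (3). Replacing $u$ with $x$ on the left costs at most $3$. Thus (1) holds with $C=11\Lambda K\ln T+2\Lambda K+3$. ∎

### A.2 Proofs omitted from Section 5

We begin with four deterministic facts.

**(F1)** Since $\rho_0\le1$, we have $D(1)\le T/(2cm)$, $T\ge2^{26}H$ and $\ell\ge26$. Every guess is a power of two in $[\rho_0,1]$, so $m\theta(r)\le\frac12$. Since $\rho_0\ge T^{-1/2}$, there are at most $\ell$ runs.

**(F2)** On $(0,\infty)$, $D$ is increasing and $D(16r)\le7D(r)$. The functions $\theta(r)$ and $E(r)/r$ are decreasing, because $D(r)/r$ is.

**(F3)** Summing over the runs of Phase I, $\frac3c\sum_jE(r_j)\le Q/8$.

Indeed, $\frac3cE(r)\le H+72mQ^2/(rT)+72m\zeta^2Tr^{1/3}$. The guesses are distinct powers of two, so $\sum_j1/r_j\le2/\rho_0\le T/(cmQ)$ and $\sum_jr_j^{1/3}\le5$. Since $m\zeta\le1/(2c)$ and $\zeta\le\zeta^\star$, we have $m\zeta^2T=\sqrt{m\zeta}\sqrt{m\zeta^3T^2}\le\sqrt{HT}/90$. The total is at most $\ell H+72Q/c+4\sqrt{HT}\le Q/8$.

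**(F4)** In every session, the first $b_t$ is at most $1$ and $b_{t+1}\le(1+\eta)b_t$. Moreover, $b_t^2\le B/H$ for the value of $B$ before round $t$. In runs, $y_{t,i}\in[-4,1]$.

In Phase II this is clear, as $b_t=1$. In a run, the first $b_t$ is at most $m\nu+m\theta(r)\le1$. The growth bound holds because $y_{t,i}\le1$, $\mu_i\ge\nu$, and $I$ only shrinks. Thus $b_{t+1}^2\le(1+3\eta)b_t^2\le b_t^2+b_t^2/H$, and $b_t^2\le B/H$ follows by induction. Together with $\epsilon_t\le1$, this gives the range of $y_{t,i}$.

**Proof of Lemma 1.** Consider the rounds of a session that share a value of $k$. By (F4), $b_t^2\le4^{k+1}$ in these rounds, so the utilities fed to the RM lie in $\mathcal U$. At most $T$ RMs are started, so all of them satisfy (1) with probability at least $1-\delta/2$.

Let $u_t=\mathcal L_t+8\gamma\phi f_t$. Pointwise, $u_t^2\le8\phi f_t+2b_t^2$. Apply (1) to $v_t=\gamma u_t$ and divide by $\gamma$. The terms $8\gamma\phi f_t(x)$ cancel, so on every prefix of these rounds
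$$\sum_t\big(\mathcal L_t(x)-\mathcal L_t(x_t)\big)\le16\gamma\sum_t\big(\phi f_t(x_t)+b_t^2\big)+C/\gamma.$$
The sum on the right is the increase of $w+B$, which is at most $3\cdot4^kH+1+4^{k+1}\le4^{k+1}H$. Since $C\le2^{-10}H$, the right side is at most $2^{k-1}H$. Adding up to the current $k$ gives at most $2^kH\le\sqrt{H(w+B)}$. Averaging over $x\sim\xi$ proves (i).

In the adversarial setting, (ii) follows from the definition of $\rho$. Suppose now that the constraints are i.i.d., so that $\xi^*$ and $\xi^\circ$ are not random. Fix one of them, say $\xi$, a starting round $s$, and $a=2^{-k-1}$ with $0\le k<T$. Let $M_\tau=\sum_{t=s}^\tau\langle\lambda_t,g_t(\xi)-\bar g(\xi)\rangle$. By Hoeffding's lemma, $\exp(aM_\tau-\frac{a^2}2\sum_{t=s}^\tau b_t^2)$ is a supermartingale. So, except with probability $e^{-H/4}$,
$$M_\tau\le\frac a2\sum_{t=s}^\tau b_t^2+\frac H{4a}\qquad\text{for all }\tau.$$
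For a prefix of a session, choose $k$ with $4^kH\le B<4^{k+1}H$. Such a $k<T$ exists because $B\le2^TH$ by (F4). Each of the two terms is then at most $\frac12\sqrt{HB}$. Since $\bar g(\xi^\circ)\le-\rho\mathbf 1$ and $\bar g(\xi^*)\le\mathbf 0$, we obtain (ii) and (iii).

By Hoeffding's inequality, (iv) fails on a given interval with probability at most $e^{-2H}$. The total failure probability of (ii)–(iv) is at most $3T^2e^{-H/4}\le\delta/2$. ∎

**Proof of Lemma 2.** Let $\mu_t$ be the value of $\mu$ before round $t$, and $B_t$ the value of $B$ after it. By the definition of $y_t$,
$$\sum_t\langle\lambda_t,g_t(x_t)\rangle=\sum_t\epsilon_tb_t+\sum_t\langle\mu_t,y_t\rangle+\sum_t\langle\lambda_t-\mu_t,y_t\rangle+2\sum_tb_t^2\sqrt{H/B_t}.$$
We bound the last three sums from below.

- We have $\mu_{t+1,i}\le\mu_{t,i}+\eta\mu_{t,i}y_{t,i}+\nu$. Hence $\sum_t\langle\mu_t,y_t\rangle\ge(\|\mu\|_1-m\nu(T+1))/\eta\ge\|\mu\|_1/\eta-1$.
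- For each $i$, the rounds with $i\in I$ form a prefix of the run. By the release rule, $y_{t,i}$ sums to at least $-11D(r)-4\ge-12D(r)$ over them. Hence $\sum_t\langle\lambda_t-\mu_t,y_t\rangle\ge-12m\theta(r)D(r)$. In Phase III this sum is zero.
- The last term is at least $2(B-H)\sqrt{H/B}\ge2\sqrt{HB}-2H$.

Substituting these bounds in (i) proves (2) and its version for Phase III. Taking $\xi=\xi^\circ$ and using (ii), we get
$$\rho P+\|\mu\|_1/\eta\le\tilde w+E(r). \tag{4}$$
So a guess $r$ is halved only if $r>2\rho$. The first guess is $1\ge\rho$, and therefore all guesses are at least $\rho$. ∎

**Proof of Lemma 3.** By (F1), $\tilde w\le2T$ and $E(r)\le3H+6D(1)\le T$. Then (4) gives $\|\mu\|_1\le3\eta T\le\sqrt T/2$ throughout the run. Hence $b_t\le\sqrt T$ and $B/H\le T^2$.

We have $\ln(\mu_{t+1,i}/\mu_{t,i})\ge\ln(1+\eta y_{t,i})\ge\eta y_{t,i}-16\eta^2$. So, on every interval $J$ of the run,
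$$\sum_{t\in J}y_{t,i}\le\frac1\eta\ln\frac{\sqrt T}\nu+16\eta T\le3\ell\sqrt{HT}.$$
If $i$ is not released, apply this to the whole run. If it is released, apply it to the rounds after the release; the earlier rounds contribute at most $-11D(r)$. Finally, by Cauchy–Schwarz,
$$2\sum_tb_t\sqrt{H/B_t}\le2\sqrt{HT\sum_tb_t^2/B_t}\le2\sqrt{HT\ln(B/H)}\le2\ell\sqrt{HT}.$$
The claim follows from the definition of $y_{t,i}$ and from $Q/\ell=5\ell\sqrt{HT}$. ∎

**Proof of Lemma 4.** After $s$ rounds of Phase II we have $w=0$, $P=s$ and $B=H+s$. By the regret bound of Hedge, (i) and (ii), for every $i$ these rounds satisfy
$$\sum_tg_{t,i}(x_t)\le\sum_t\langle\lambda_t,g_t(x_t)\rangle+\sqrt{Hs}\le-\rho s+3\sqrt{H(H+s)}\le-\frac{\rho s}2+\frac{5H}\rho.$$
If $n\ge1$, the phase did not stop after $n-1$ rounds, so $X-\rho(n-1)/2+5H/\rho>0$. This gives $\rho n\le2X+11H/\rho$.

Summing Lemma 3 over the runs of Phase I,
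$$X\le\sum_{t\le T_1}\epsilon_t+\epsilon_{T_1}T+2Q\le4D(1). \tag{5}$$
Condition 1 gives $\rho\ge Q/T\ge H/Q$, so $H/\rho\le Q$. Thus $2X+11H/\rho\le19D(1)$, and $n\le19T/(2c)<T-T_1$.

Phase II therefore ends by reaching its target, that is, $V^{T_1+n}\le-(\epsilon_{T_1}T+Q)$. Allowances never increase, so by Lemma 3 Phase III adds at most $\epsilon_{T_1}T+Q$. Hence $V^T\le0$. ∎

### A.3 Proof omitted from Section 6

**Proof of Theorem 1.** Assume $\mathcal E$. Lemma 4 gives $V^T\le0$. Apply (2) with $\xi=\xi^*$, use (iii), and add over the runs. By (F3) and $\sum_j\sqrt{Hw_j}\le\sqrt{\ell HT}$, for every $t$,
$$\sum_{s\le t,\ s\notin\text{Phase II}}f_s(\xi^*)\le W^t+O(Q).$$
In the mixed setting this gives $R^T\le n+O(Q)=O(D(1)/\rho)$, as claimed.

In the stochastic setting, (iv) shows that there is $R_0=O(Q)$ with
$$R^T\le n\,\mathrm{OPT}+R_0,\qquad W^t\ge t\,\mathrm{OPT}-R_0\quad\text{for }t\le T_1.$$
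Consider $\mathrm{OPT}\sum_{t\le T_1}\epsilon_t$. The rounds with $t\,\mathrm{OPT}\le2R_0$ contribute at most $2R_0$. In the other rounds $\epsilon_t\le\sqrt{2\ell H/(t\,\mathrm{OPT})}$, so they contribute at most $2\sqrt{2\ell HT}$.

Allowances never increase, so $\epsilon_{T_1}T\le\frac43\sum_{t\le T_1}\epsilon_t$. Then (5) gives $\mathrm{OPT}\cdot X=O(Q)$. By Lemma 4 and $H/\rho\le Q$, we conclude that $n\,\mathrm{OPT}=O(Q/\rho)$. ∎

### A.4 Proofs omitted from Section 7

Let $E_j=E(r_j)$. We first show that every high run satisfies
$$r_jP_j\le3(\tilde w_j+E_j). \tag{6}$$
Let $P^-$ be the value of $P$ before the last round of the run. We have $r_j\ge2\rho_0$, and the run did not end earlier, so $r_jP^-\le2(\tilde w_j+E_j)$. By (F4), $P_j\le1+(1+\eta)P^-$. This implies (6), since $\eta\le\frac14$ and $E_j\ge2$.

**Proof of Lemma 5.** Let $F_j$ be the sum of $f_t(\xi^*)$ over run $j$.

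*High runs.* Apply (2) with $\xi=\xi^*$, and then (6):
$$F_j\le\tilde w_j+E_j+P_j\le\frac4{r_j}(\tilde w_j+E_j).$$
Since $\beta\le2\rho$, $r_j>16\rho$, and $E(r)/r$ is decreasing,
$$\beta F_j+\tilde w_j/2\le\tilde w_j+8E(\rho).$$

*Other runs.* Take $\xi=\beta\xi^*+(1-\beta)\xi^\circ$. Since $\epsilon_*+(1-\beta)\rho=\beta$, for all $t$ and $i$ we have
$$\epsilon_t-g_{t,i}(\xi)\ge\beta\big(1-g_{t,i}(\xi^*)\big)\ge0.$$
In Phase I these runs have $\rho\le r_j\le16\rho$, so $E_j\le16E(\rho)$ by (F2). In Phase III the error term is $3H\le E(\rho)$. In both cases (2) gives
$$\beta F_j+\beta\sum_t\langle\lambda_t,\mathbf 1-g_t(\xi^*)\rangle\le\tilde w_j+16E(\rho).$$

Add the inequalities over the at most $\ell$ runs. The claim follows from $\sum_jF_j\ge G-n$ and $\sum_j\tilde w_j\le W^T+\sqrt{\ell HW^T}$. ∎

**Proof of Lemma 6.** All runs in this proof belong to Phase I. For a run $j$ of length $n_j$, let $\Delta_j=n_jD(r_j)/T$. This bounds the total allowance of the run.

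If some constraint is in $I$ throughout run $j$, then $P_j\ge n_j\theta(r_j)=c\Delta_j/r_j$. By (6) and (F3), every family $\mathcal H$ of high runs with this property satisfies
$$\sum_{j\in\mathcal H}\Delta_j\le\frac{3Z}c+\frac Q8. \tag{7}$$

*Case 1: every constraint is released in Phase I.* Fix $i$, and let $j$ be the run that releases it. Inequality (7) applies to the high runs before $j$. Every other run has guess at most $\max\{r_j,16\rho\}\le16r_j$, so these runs have total allowance at most $D(16r_j)\le7D(r_j)$. By Lemma 3,
$$\sum_{t\le T_1}g_{t,i}(x_t)+\epsilon_{T_1}T+Q\le\frac{3Z}c+\frac Q8+7D(r_j)+Q-11D(r_j)+\epsilon_{T_1}T+Q\le\frac{3Z}c.$$
The last step uses $Q\le D(r_j)$ and $\epsilon_{T_1}T\le D(r_j)$. This holds for every $i$, so $4X\le12Z/c\le Z/2$.

*Case 2: some constraint $i$ is not released in Phase I.* Let $\bar D=D(16\rho)$, and let $\Delta_{\rm hi}$ be the sum of $\Delta_j$ over all high runs. Inequality (7) applies to $\Delta_{\rm hi}$. We also have $\Delta_{\rm hi}\ge(T_1-|\mathcal A|)\bar D/T$.

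Since $\xi^*$ is feasible, $\sum_{t=1}^T(1-g_{t,i}(\xi^*))\ge T$. Each term lies in $[0,2]$, so the terms in $\mathcal A$ add up to at least $2|\mathcal A|-T$. On $\mathcal A$ we have $\lambda_{t,i}\ge\theta(16\rho)$. Therefore
$$\Pi\ge\frac\rho2\,\theta(16\rho)\sum_{t\in\mathcal A}\big(1-g_{t,i}(\xi^*)\big)\ge\frac{c\bar D}{32T}\,(2|\mathcal A|-T).$$
Combining the lower bounds on $\Pi$ and $\Delta_{\rm hi}$, and then using (7),
$$\frac{\bar D}2\le\frac{\bar D}T(2T_1-T)\le\frac{32\Pi}c+2\Delta_{\rm hi}\le\frac{32\Pi+6Z}c+\frac Q4.$$
Since $Q\le\bar D$, we get $\bar D\le(128\Pi+24Z)/c$. The runs that are not high contribute at most $\bar D$ to $\sum_j\Delta_j$, so
$$\sum_j\Delta_j\le\frac{3Z}c+\frac98\bar D\le\frac{144\Pi+30Z}c.$$
Let $r$ be the guess in force at round $T_1$. Then $\sum_j\Delta_j\ge\frac34D(r)$, and (5) gives $X\le\sum_j\Delta_j+3D(r)\le5\sum_j\Delta_j$. Hence $4X\le(2880\Pi+600Z)/c\le\Pi+Z/2$. ∎

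**Proof of Theorem 2.** Assume $\mathcal E$ and Condition 1. Lemma 4 gives $V^T\le0$. By Lemmas 4 and 6,
$$\beta n\le2\rho n\le4X+22H/\rho\le\Pi+Z/2+22H/\rho.$$
Lemma 5 then yields
$$\beta G\le W^T+\sqrt{\ell HW^T}+16\ell E(\rho)+22H/\rho.$$
We may assume $W^T\le\alpha G$, as otherwise there is nothing to prove. Then $\beta G=(1+\epsilon_*/\rho)\alpha G\ge\alpha G+\epsilon_*W^T/\rho$, and so
$$R^T_\alpha\le\Big(\sqrt{\ell HW^T}-\frac{\epsilon_*W^T}\rho\Big)+16\ell E(\rho)+\frac{22H}\rho.$$

If $\epsilon_*=\sqrt{\ell H/W^T}$, the bracket is at most $0$. Otherwise $\epsilon_*=D(\rho)/T\ge\zeta\rho^{2/3}$. Maximizing over $W^T$ then bounds the bracket by $\ell H\rho/(4\epsilon_*)\le\ell H\rho^{1/3}/(4\zeta)$.

Finally, $E(\rho)=O(m\zeta^2T\rho^{1/3}+\ell^4mH/\rho)$, and $m\zeta^2T\le H/\zeta$ because $\zeta\le\zeta^\star$. This proves the first bound. The second follows from $H/\zeta^\star=(mH^2T)^{1/3}$. ∎

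### A.5 Proof omitted from Section 8

**Proof of Theorem 3.** The notation introduced here is local to this proof. Let
$$n=\frac T2,\qquad N=\alpha n,\qquad k=K-m-1,\qquad \kappa=\frac2{m(1+\rho)}\le1.$$
Let $\sigma=3N/k$ under bandit feedback and $\sigma=n$ under full feedback. The assumptions give
$$k\ge24,\qquad \sigma\ge m^2,\qquad N\ge\rho T/4\ge1,\qquad \chi/6\le N/\sigma\le\chi.$$
Fix $q\in(0,\frac14]$ such that $z:=1/(24\sqrt{q\sigma})\le1$.

*The instances.* There is one safe strategy, there are $k$ *lotteries*, and there are $m$ *investments*. A hidden lottery $h$ is chosen uniformly at random. In the first $n$ rounds, rewards and costs are as follows, with all draws independent.

| Strategy | Reward | Cost vector |
|---|---|---|
| safe | $0$ | $-\rho\mathbf 1$ |
| lottery $h$ | Bernoulli$(q(1+z))$ | $\mathbf 1$ |
| other lotteries | Bernoulli$(q)$ | $\mathbf 1$ |
| investment $j$ | $q(1-\kappa)$ | $\mathbf 1-2e_j$ |

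We use three continuations for the last $n$ rounds.

- **(a)** All rewards are $0$. Lotteries cost $-\mathbf 1$, and the other strategies cost $-\rho\mathbf 1$.
- **(b)** An index $j\in[m]$ is drawn uniformly. Investment $j$ has reward $1$ and cost $2e_j-\mathbf 1$. The other strategies have reward $0$ and cost $-\rho\mathbf 1$.
- **(c)** Costs stay as in the first half. Lotteries have reward $1$, and the other strategies have reward $0$.

In the first half, the average of the $m$ costs of any strategy is at least $-\rho$, because $1-2/m\ge-\rho$. The safe strategy always costs $-\rho\mathbf 1$. So every realization has margin exactly $\rho$, and the bounds $A$ and $V$ apply to these random instances.

**Claim.** *If $A\le qzN/8$ and $V\le zN/8$, then $\mathbb E[W^T]\le N(1+q)-\frac5{32}zN$ under both (b) and (c).*

Let $Y$ be the number of first-half plays of lotteries, plus $1-\kappa$ times the number of first-half plays of investments. Let $y=\mathbb E[Y]$, and let $s$ be the expected number of first-half plays of $h$. These quantities do not depend on the continuation. The expected first-half reward is $qy+qzs$. The first-half cost, averaged over the $m$ constraints, is exactly $(1+\rho)Y-\rho n$.

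*Step 1: spending is limited.* Under (b) or (c), let $Y'$ be the second-half reward. Under (b), the second-half cost in constraint $j$ is $(1+\rho)Y'-\rho n$. Under (c), the second-half cost averaged over the constraints is at least this amount. In (b), $j$ is uniform and independent of the first half. Since $2\rho n=2(1+\rho)N$, in both cases
$$\mathbb E[V^T\mid\text{first half}]\ge(1+\rho)\big(Y+\mathbb E[Y'\mid\text{first half}]-2N\big).$$
By Jensen's inequality and $Y'\ge0$,
$$\mathbb E[Y']\le2N+V-y,\qquad \mathbb E[\max\{Y-2N,0\}]\le V. \tag{8}$$

*Step 2: the hidden lottery is not found.* Let $M=\lceil2N\rceil\le3N$. Stop at the $M$-th play of a lottery or at round $n$, whichever comes first. Let $N_h$ count the plays of lottery $h$ up to then. Let $\mathbb P_h$ be the law of the stopped history given $h$, and $\mathbb P_0$ its law when all lotteries have mean $q$.

The KL divergence between Bernoulli$(q)$ and Bernoulli$(q(1+z))$ is at most $2qz^2$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_h)$ is at most $2qz^2\,\mathbb E_0[N_h]$ under bandit feedback and at most $2qz^2n$ under full feedback. Since $\sum_hN_h\le M$, its average over $h$ is at most $2qz^2\sigma$ in both cases. The inequalities of Pinsker and Jensen give
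$$\frac1k\sum_h\mathbb E_h[N_h]\le\frac Mk+Mz\sqrt{q\sigma}\le\frac M{12}\le\frac N4.$$
The first half contains at most $\max\{Y-2N,0\}$ further plays of lotteries. By (8), $s\le N/4+V\le3N/8$.

*Step 3: the algorithm must overspend.* Under (a), lottery $h$ is feasible on average. Hence $qy+qzs\ge Nq(1+z)-A$, which gives
$$y\ge N+zN-zs-\frac{zN}8\ge N+\frac{zN}2.$$

*Step 4: overspending is costly.* Under (b) or (c), by (8) and $q\le\frac14$,
$$\mathbb E[W^T]\le2N+V-(1-q)y+qzs\le N(1+q)+zN\Big(\frac18-\frac38+\frac3{32}\Big).$$
This proves the claim.

*Part 1.* Take $z=(18m\sigma)^{-1/3}$ and $q=mz/32$. These satisfy $z=1/(24\sqrt{q\sigma})$, and $\sigma\ge m^2$ gives $q\le\frac14$ and $z\le1$. Under (b), investment $j$ is feasible on average, so
$$\alpha G\ge N(1+q-q\kappa)\ge N(1+q)-zN/16.$$
If both hypotheses of the claim held, we would get $A\ge\frac3{32}zN>qzN/8$, a contradiction. So either $A>mz^2N/256$ or $V>zN/8$. These are the stated bounds, because
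$$mz^2N=\Theta\big((mN(N/\sigma)^2)^{1/3}\big),\qquad zN=\Theta\big((N^2(N/\sigma)/m)^{1/3}\big).$$

*Part 2.* Take $q=(192A/N)^2\sigma$. Then $z=N/(4608\sigma A)$ and $A=qzN/8$. The assumed range of $A$ gives $z\le1$ and, for $c_0$ small enough, $q\le\frac14$.

Under (c), the constraints do not depend on $t$. The mixture that plays a lottery with probability $\alpha$ and the safe strategy otherwise is feasible, so $\mathbb E[G]\ge N(1+q)$. By the claim, either $V>zN/8$ or $R\ge\frac5{32}zN$. It remains to note that $zN=\Omega(\rho\chi T/A)$.

*Part 3.* Take $q=\frac14$, so that $z=1/(12\sqrt\sigma)$. Under (c), $\mathbb E[\alpha\max_x\sum_tf_t(x)]\ge N(1+q)$. If both hypotheses of the claim held, we would get $A\ge\frac5{32}zN>qzN/8$, a contradiction. Hence $\max\{A,V\}>zN/32=\Omega(\sqrt{\rho\chi T})$. ∎
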